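# A Jamming Lower Bound for Safe Target Encapsulation by a Minimalist Robotic Swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encapsulation guarantee of Sinhmar and Kress-Gazit for a target that does not avoid the robots requires a target-to-robot speed ratio of order $1/n$, where $n$ is the size of the swarm. We prove that this order is necessary. We consider memoryless robots with bounded sensing range and without communication or a compass, and tasks that cannot be completed from one side of the target. We construct a safe configuration, far from all walls, in which every collision-avoiding controller leaves the robot next to the target motionless for $\Omega(n)$ steps. When safety is required throughout the motion, this holds for every fixed sensing range, even with randomization and exact relative positions. When safety is checked only at the sampling instants, it holds for short robot-to-robot sensing range and small steps, provided the controller keeps robots apart from every safe configuration. In that case our bound on the speed ratio is within a factor $15+o(1)$ of theirs.

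## I. Introduction

Robots that have no memory and exchange no messages must avoid one another using only what they currently sense. Sinhmar and Kress-Gazit [1] use such robots to encapsulate moving targets, and give sufficient bounds on the ratio $\lambda$ of the target's step size to a robot's. For targets that flee from nearby robots, these bounds do not depend on the number $n$ of robots. For a target that may walk into the robots, Lemma V.5 of [1] asks for

$$\lambda\le \frac{1}{n-\widetilde n_0+1},\tag{1}$$

where $\widetilde n_0$ does not depend on $n$. The reason given is *idle time*: a robot caught between the target and the swarm may have to wait while the other robots leave one by one.

In this paper, we ask whether a better controller can remove this factor. One might expect so, since a compact crowd in the plane has radius only $O(\sqrt n)$ and a long queue can be left sideways. We show, however, that some long, thin crowds can be dismantled by memoryless robots only from their ends. Linear idle time is therefore a property of the robot model.

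**Related Work:** The robot model of [1] was introduced for static targets in [2] and extended to overlapping static sources in [3]. These papers give sufficient conditions for particular controllers. We know of no earlier bound that forces $\lambda$ to decrease with $n$ for all controllers in this model.

Our geometry starts from the bridges of Böröczky [4], which are thin disk packings in which no single disk can move, except at the ends. Kahle [5] used them to show that the Metropolis algorithm for hard disks can be stuck at low density. Höllmer et al. [6] studied escape times from slightly relaxed versions. Those results concern processes that move one disk at a time. The bridges do admit collective motions [6], so they do not by themselves trap synchronous robots that see and anticipate their neighbors.

We also use two standard ideas. The first-order contact inequality comes from the rigidity theory of packings [7]. Giving identical robots rotated copies of one view goes back at least to [8], and regular polygons are used in this way for gathering lower bounds in [9].

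**Contributions:** Under the assumptions of Section III, we prove:

1. an idle time of $\Omega(n/R^2)$, and hence $\lambda=O(1/n)$, for every fixed sensing range $R$ when safety is required throughout the motion (Theorem V.4);
2. that the resulting safety violation persists on an open set of initial configurations (Corollary V.5);
3. an idle time of $n/15-O(1)$ when safety is checked only at the sampling instants, the robot-to-robot sensing range is at most $1.4$ safety distances, and the step size is below a constant independent of $n$ (Theorem V.9).

## II. Definitions

**Environment:** The robots move in a bounded convex set $E\subset\mathbb R^2$. The unit of length is the robot-to-robot safety distance. A *packing* is a finite set of robot centers with mutual distances at least $1$. A robot $x$ has the *contact* $e$ if $|e|=1$ and $x+e$ is a robot. We write $\langle\varphi\rangle=(\cos\varphi,\sin\varphi)$ and $h(s)=\sqrt{1-s^2}$.

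**Robot:** There are $n$ identical robots with arbitrary initial headings. At each time step, all robots turn and then move simultaneously, each at constant velocity along a segment of length at most $d\le1$.

**Sensing:** The *view* of a robot consists of the exact relative positions of the robots at distance less than $R_r$, and of the target if it is at distance less than $R_g$. In [1], sensors sit on a body of radius $r_r$ and signals have ranges $\beta_r,\beta_g$. Their readings are functions of the view with $R_r=\beta_r+r_r$ and $R_g=\beta_g+r_r$. Our bounds thus cover any number of sensors and any signal profile. We may enlarge $R_r$ or $R_g$, since a controller can ignore information.

**Controller:** A controller maps the view, expressed in the robot's own frame, to a probability distribution on moves. All robots use the same controller and draw their moves independently. The controller may depend on $n$ and on all task parameters.

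## III. Problem Formulation

**Target Motion Model:** There is one target $g$, which takes arbitrary steps of length at most $\lambda d$, as in the proof of Lemma V.5 of [1]. It stops once it is *encapsulated*, that is, once $n_g$ robots lie in the ring of radii $\rho=r_g^{\rm safe}$ and $r_g^{\rm encap}$ around it. We take $R_g>r_g^{\rm encap}$.

**Safety:** A configuration is *safe* if the robots form a packing and are at distance at least $\rho$ from the target. It has *clearance* $\delta>0$ if they are at distance at least $\rho+\delta$ from the target. *Continuous safety* requires a safe configuration at every moment. *Sampled safety* requires it only at the end of each step.

**Problem statement:** A controller *tolerates* $\lambda$ if it maintains safety with probability one from every safe configuration of clearance $\delta$, against every target path. Our objective is to bound the tolerated $\lambda$ over all controllers. The margin behind (1) is $\delta=d$. We make the following assumptions.

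**Assumption 1.** The environment contains the disk of radius $3n$ about the origin. Within this disk, the boundary is neither sensed nor unsafely close.

**Assumption 2.** The task cannot be completed from one side. That is, no packing of $n_g$ points fits in the closed part of the encapsulation ring that lies beyond a tangent to its inner circle. For example, if $(r_g^{\rm encap})^2<\rho^2+1/4$, this only says that $n_g\ge2$.

**Assumption 3.** The moves drawn by the controller in a safe configuration keep the robots at mutual distance at least $1$, with probability one.

For continuous safety, we need Assumption 3 only in configurations of clearance $\delta$ in which no robot senses the target. It then holds for every controller that tolerates some $\lambda$. For sampled safety, we need it in all safe configurations. This is the one-step property for which the collision avoidance in Section IV-B of [1] is designed.

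## IV. Approach

A memoryless robot must behave safely in every configuration that agrees with its view. To show that it cannot move, we complete its view to an auxiliary packing in which any move could cause a collision. Section IV-A sets up this argument. Sections IV-B to IV-D construct the initial configurations, and Section IV-E turns idle time into a speed bound.

Throughout, $0<\eta\le1/100$ is small enough in terms of the sensing and task parameters. It does not depend on $n$, which is large.

### A. Possible Moves

A *possible move* of a robot is a displacement in the support of its distribution for some heading. The set of possible moves is nonempty, depends only on the view, and rotates with the view. Actual moves are possible moves with probability one.

Let $u$ and $v$ be possible moves of touching robots $x$ and $x+e$. Headings can be chosen independently, and a collision is an open condition on the two moves. Under continuous safety, Assumption 3 therefore gives $|e+t(v-u)|\ge1$ for all $t\in[0,1]$, and so

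$$u\cdot e\le v\cdot e.\tag{2}$$

Under sampled safety, it gives $|e+v-u|\ge1$, and so

$$u\cdot e\le v\cdot e+|u|^2+|v|^2.\tag{3}$$

An assignment of vectors to robots is *feasible* if it satisfies (2) at every contact.

All our packings lie within $n/10$ of the origin. If one has fewer than $n$ robots, we space the remaining robots evenly on the circle of radius $n$. To *remove* the target means to place it at distance $2n$ from the origin.

### B. The Spine

The following is a quantitative form of Böröczky's construction [4], [5].

**Lemma IV.1.** *Let $a_0$ have height $1+\sqrt3/2$, and let $a_{i+1}-a_i=(\ell_i,-t_i)$ for $0\le i<L$, where $|1-\ell_i|\le t_i$ and $\sum t_i\le\eta$. Then there are points $b_0,\dots,b_L$, and points $c_0,\dots,c_{L+1}$ on the horizontal axis, such that*

$$b_i-c_i=(s_i,h(s_i)),\quad b_i-c_{i+1}=(-s_i,h(s_i)),\quad a_i-b_i=(-w_i,h(w_i)),$$

*where $s_0=\frac12$, $w_0=0$, $\frac12\le s_i\le\frac12+2\eta$ and $|w_i|\le\sqrt{2\eta}$.*

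*Proof.* Let $y_i$ be the height of $a_i$. We need $h(s_i)+h(w_i)=y_i$ and $w_{i+1}=w_i+s_i+s_{i+1}-\ell_i$. Given $s_i$ and $w_i$, put

$$f(s)=h(s)+h(w_i+s_i+s-\ell_i),\qquad \tfrac12\le s\le\tfrac12+2\eta.$$

The second argument lies in $[-\frac12,\frac12]$, where $|h'|\le1/\sqrt3$. On $[\frac12,1)$ we have $h'\le-1/\sqrt3$. Hence

$$f(\tfrac12)\ge y_i+\frac{s_i-\frac12}{\sqrt3}-\frac{s_i-\frac12+t_i}{\sqrt3}\ge y_{i+1},\qquad f(\tfrac12+2\eta)\le y_0-\frac{2\eta}{\sqrt3}<y_{i+1}.$$

Choose $s_{i+1}$ with $f(s_{i+1})=y_{i+1}$. Then $h(w_{i+1})\ge1-\eta$, which gives the bound on $w_{i+1}$. ∎

The *spine* consists of the $c_i$, the $b_i$, and the mirror images of the $b_i$ in the axis. Since $s_i\ge\frac12$, consecutive points of each row are at least $1$ apart.

### C. The Thick Bridge

Take $R_r=R_g=R$, an integer with $R\ge2$. Let $W=6R$, $L\ge W$ and $\tau=\eta/(3L)$. Define

$$\varphi_j=-2\tau+\frac{j\tau}{L+W},\quad e_j=\langle\varphi_j\rangle,\quad p_j=\langle\varphi_j+60^\circ\rangle,\quad q_j=\langle\varphi_j-60^\circ\rangle.$$

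Up to translation, a net of unit rhombi is determined by

$$X(i+1,j)-X(i,j)=p_i,\qquad X(i,j+1)-X(i,j)=q_j.$$

The *depth* of $X(i,j)$ is $j-i$. The *skin* consists of the points with $0\le i\le j\le L+W$ and depth at most $W$. Its top row $A_i=X(i,i)$ is a strictly convex chain with unit edges $p_i+q_i=e_i$. Neighbors within a row are at distance

$$|p_i+q_j|=2\cos\Big(60^\circ-\frac{\varphi_j-\varphi_i}{2}\Big)\ge1\quad\text{whenever }\varphi_i\le\varphi_j.\tag{4}$$

The steps of the bottom row $a_i=X(i,i+W)$ have length in $[1,1+\tau/2]$ and angle in $[-2\tau,-\tau]$. After a translation, Lemma IV.1 applies to this row. The *thick bridge* is the union of the skin, its mirror image and the spine. It has at most $(2W+5)(L+W+1)$ robots.

As $\eta\to0$, each piece of bounded width converges, up to translation and uniformly in $L$, to a piece of the *flat* bridge. This consists of three strips of triangular lattice joined by vertical unit rungs. Its distances are $1$ or at least $\sqrt2$. Pairs at flat distance $1$ are exact contacts or neighbors within a row. Hence the thick bridge is a packing for small $\eta$.

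Lattice lines in the flat net are $\sqrt3/2$ apart. For small $\eta$, it follows that

$$\text{net points within distance }R+1\text{ differ by less than }2R\text{ in each of }i,\ j,\ j-i.\tag{5}$$

### D. The Star

For sampled safety we use three thin bridges, as in [4], joined by a triangular analogue of the junction in [5]. Apply Lemma IV.1 with

$$t_i=\frac{\eta}{(i+1)(i+2)},\qquad \ell_i=h(t_i),$$

and translate horizontally so that $c_0=(1/\sqrt3,0)$. The $a_i$ form a strictly convex chain of contacts, and $a_0$ lies on the ray from the origin at angle $60^\circ$.

An *arm* consists of this chain, its mirror image and the spine. The *star* is the union of the arm and its rotations by $\pm120^\circ$. Adjacent arms share a copy of $a_0$. The three copies of $c_0$ touch each other, and so do the two copies of $b_0$ next to each shared robot. All other distances between arms are at least $\sqrt2$ in the flat limit. Hence the star is a packing for small $\eta$.

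*Level $i$* consists of the copies of $a_i$, $b_i$ and $c_{i+1}$, with the copies of $c_0$ added to level $0$. The star has $15(L+1)$ robots.

### E. Approach of the Target

Let $z$ be the middle robot of the top row of the thick bridge. For the star, assume $R_g\ge\rho+\delta$ and let $z=a_m$ with $m=\lceil R_g\rceil+5$. The target starts at distance $\rho+\delta$ directly above $z$.

Let $\Gamma$ be the set of points within distance $\rho+\delta+1$ of $z$ whose direction from $z$ is within $\eta$ of straight up. No robot of the bridge, or of the arm containing $z$, is more than $2\eta$ above $z$. The other arms are more than $R_g$ from $\Gamma$. For small $\eta$, the initial clearance is therefore $\delta$. By Assumption 2 and compactness, a target at a safe position in $\Gamma$ has fewer than $n_g$ unmoved robots within distance $r_g^{\rm encap}$.

We say that $z$ is *idle for $T_0$ steps* if the following holds with probability one. Up to time $T_0$, as long as safety holds and the target stays in $\Gamma$, the robot $z$ does not move, and no robot that has moved comes within $R_g$ of the target.

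Suppose this holds and $\lambda dT_0>\delta$. The target can then walk straight to a point closer than $\rho$ to $z$ without being encapsulated, so safety is violated with probability one. Thus every tolerated $\lambda$ satisfies

$$\lambda\le\frac{\delta}{dT_0}.\tag{6}$$

A target whose steps are independent, with full support in the disk of radius $\lambda d$, follows this path closely enough with positive probability. So (6) also limits guarantees against such a random target.

## V. Lower-Bound Guarantees

We treat continuous safety first (Lemma V.1 to Corollary V.5), and then sampled safety (Lemma V.6 to Theorem V.9). The first lemma says that a long straight chain acts as a wall.

**Lemma V.1.** *Suppose that $x,x+e,\dots,x+(R+1)e$ belong to a packing, $|e|=1$, and $x$ does not sense the target. Then $u\cdot e\le0$ for every possible move $u$ of $x$.*

*Proof.* Remove the target, and keep only the chain and the robots seen by $x$. Add their images under the half-turn about $x+(R+1)e$. This is a packing in which $x$ has its original view, and $x'=x+2(R+1)e$ has that view rotated by $180^\circ$. So $-u$ is a possible move of $x'$. Applying (2) along the chain gives $u\cdot e\le-u\cdot e$. ∎

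**Lemma V.2.** *Let $u$ be feasible on the triangle $\Delta=\{X(i,j):k\le i\le j\le l\}$ of the net. Suppose that, for all $i,j\in[k,l]$,*

$$u(X(i,l))\cdot q_l\le0,\quad u(X(k,j))\cdot p_{k-1}\ge0,\quad u(A_l)\cdot e_l\le0,\quad u(A_k)\cdot e_{k-1}\ge0.$$

*Then $u=0$ on $\Delta$.*

*Proof.* Let $C_{ij}$ be the cone spanned by the downward directions $q_j$ and $-p_{i-1}$. Call $X(i,j)$ *supported* if $u(X(i,j))\cdot f\le0$ for all $f\in C_{ij}$.

For $i<j$, the directions to $X(i,j)$ from its two upper neighbors are $q_{j-1}$ and $-p_i$. Both lie in $C_{ij}$, because the angles $\varphi$ increase. By (2), $X(i,j)$ thus satisfies the required inequality for $q_j$ if $X(i,j+1)$ is supported, and for $-p_{i-1}$ if $X(i-1,j)$ is supported. The hypotheses cover the cases $j=l$ and $i=k$. By induction upward from $X(k,l)$, every robot of $\Delta$ is supported.

Since $e_{i-1}-e_i\in C_{ii}$, we obtain

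$$0\le u(A_k)\cdot e_{k-1}\le u(A_k)\cdot e_k\le u(A_{k+1})\cdot e_k\le\dots\le u(A_l)\cdot e_l\le0.$$

So $u(A_i)$ is orthogonal to the independent vectors $e_{i-1}$ and $e_i$, and it vanishes.

Now proceed downward. If both upper neighbors of $X(i,j)$ have $u=0$, then (2) makes the components of $u(X(i,j))$ along $q_{j-1}$ and $-p_i$ nonnegative. Support makes them nonpositive. Hence $u(X(i,j))=0$. ∎

**Lemma V.3.** *Let $x$ be a robot of the thick bridge at horizontal distance at least $20R$ from its ends. If $x$ does not sense the target, its only possible move is $0$.*

*Proof.* The lower half is handled by mirrored packings, so we consider the upper half. The skin is thick enough that no robot sees both its top row and the spine.

**Case I: $x=X(i,j)$ has depth at most $4R$.** Put $k=i-2R$ and $l=j+2R$. Replace the angles after $\varphi_l$ by $\varphi_l$, and those before $\varphi_{k-1}$ by $\varphi_{k-1}$. In the resulting net, take the full triangle with indices from $k-R-1$ to $l+R+1$.

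This is a packing by (4), and $x$ has its original view by (5). Each of the four hypotheses of Lemma V.2 concerns a direction in which a straight chain of $R+1$ robots leaves $\Delta$. By Lemma V.1, every choice of possible moves satisfies these hypotheses. Hence the move of $x$ is $0$.

**Case II: $x=X(i,j)$ has depth greater than $4R$, or $x=b_i$, or $x=c_i$.** Put $k=i+2R$. Keep the following robots and their mirror images:

- the skin robots $X(i',j')$ with $i'\le k\le j'$, which form a triangle with base $a_{k-W},\dots,a_k$;
- the robots $b_{k-W},\dots,b_k$ and $c_{k-W},\dots,c_{k+1}$.

Attach straight chains of $R+1$ new robots, and their mirror images, as follows:

- at each kept $X(k,j')$ in direction $p_k$, and at each kept $X(i',k)$ in direction $-q_k$;
- at $c_{k+1}$ in direction $\langle60^\circ\rangle$, and at $c_{k-W}$ in direction $\langle120^\circ\rangle$.

The chains of the first kind extend the net using the angle $\varphi_k$, so (4) still applies. A chain of the second kind makes an angle of at least $60^\circ$ with the adjacent spine contact. Its flat distance from the skin and from the chains of the first kind exceeds $1.3$. We therefore have a packing. The robot $x$ has its original view, by (5) and because it is at horizontal distance about $2R$ or more from both ends of the base.

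Possible moves of the kept robots satisfy a homogeneous system of linear inequalities, given by (2) and Lemma V.1. The size of this system depends only on $R$. It suffices to show that the flat system has only the zero solution. Indeed, nonzero solutions along a sequence $\eta\to0$ could be normalized, and a subsequence would converge to a nonzero flat solution.

In the flat system, consider the lines of direction $60^\circ$ or $120^\circ$ that rise from the base of the triangle. Along each line, the component of $u$ in its direction is nondecreasing, and it is at most $0$ at the top. Hence the vertical component of each $u(a_r)$ is at most $0$. By (2), so is that of $u(b_r)$.

Write $u(c_r)=(\xi_r,\zeta_r)$. Add the inequalities for the two lower contacts of $b_r$, and do the same for its mirror image. This gives

$$\sqrt3\,|\zeta_r+\zeta_{r+1}|\le\xi_{r+1}-\xi_r.$$

The chains at the two ends give

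$$\sqrt3\,|\zeta_{k-W}|\le\xi_{k-W},\qquad \sqrt3\,|\zeta_{k+1}|\le-\xi_{k+1}.$$

Thus all $\xi_r$ vanish, and then all $\zeta_r$ vanish.

Now $u(b_r)$ has nonnegative components in the directions $60^\circ$ and $120^\circ$, and a nonpositive vertical component. So $u(b_r)=0$. Then $u(a_r)$ has a nonnegative vertical component and nonpositive components in those two directions, so $u(a_r)=0$. Finally, the component along each rising line starts at $0$, does not decrease, and ends at most $0$. Hence $u=0$. ∎

**Theorem V.4.** *Consider continuous safety under Assumptions 1–3, with $R_r,R_g\le R$ for an integer $R\ge2$. For all large $n$, there is a safe configuration of clearance $\delta$ in which, under every controller, $z$ is idle for at least $n/(70R^2)$ steps. Consequently, every tolerated speed ratio satisfies*

$$\lambda\le\frac{70R^2\,\delta}{d\,n}.$$

*Proof.* Use the thick bridge with $L=\lfloor n/(12R+5)\rfloor-6R-1$, and write $z=A_m$. Put $\Lambda_T=L/3-T(R+1)$. We show by induction, while $\Lambda_T\ge3R$, that no robot initially within horizontal distance $\Lambda_T$ of $z$ has moved by time $T$.

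A robot whose initial horizontal distance lies in $(\Lambda_t,\Lambda_{t-1}]$, with $1\le t\le T$, has moved in at most $T-t+1$ steps. A robot initially beyond $\Lambda_0$ has moved in at most $T$ steps. All these robots are therefore still beyond $\Lambda_T-1$. Hence the robots within $\Lambda_{T+1}$ see the same robots, in the same places, as at the start. By Lemma V.3, those that do not sense the target stay still.

A robot of this window that senses a target in $\Gamma$ is within $R+1$ of $z$. By (5), it lies in the triangle $\Delta$ with $k=m-2R$ and $l=m+2R$, and not on the sides $i=k$ or $j=l$. The robots on those sides therefore stay still. If the step is safe, the actual moves are feasible, and Lemma V.2 shows that they vanish on $\Delta$. This completes the induction.

Thus $z$ is idle for $\lfloor(L/3-3R)/(R+1)\rfloor$ steps. Since $3(12R+5)(R+1)<66R^2$, this is at least $n/(70R^2)$ for large $n$. Now apply (6). ∎

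The violation does not require exact contacts in the initial configuration.

**Corollary V.5.** *In the setting of Theorem V.4, let $\lambda>70(R+1)^2\delta/(dn)$. For every controller, there is a nonempty open set of configurations, with clearance $\delta$ and without contacts, from which a straight-moving target causes a safety violation with probability one.*

*Proof.* Build the bridge with $R+1$ in place of $R$. Call $u$ a *limit move* of $x$ in a packing $P$ if there are packings $P_k\to P$ and possible moves $u_k\to u$ of the corresponding robot, with the target removed. After translating, we may assume that this robot is at $x$ in every $P_k$.

Let the packing $Y$ agree with $P$ at distances less than $R+1$ from $x$. Form $Y_k$ by placing these inner robots as in $P_k$ and dilating the outer robots about $x$ by a factor $1+\varepsilon_k$. For an outer robot $y$ and an inner robot $y'$, we have

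$$(y-y')\cdot(y-x)\ge\tfrac12|y-y'|^2.$$

So $Y_k$ is a packing if $\varepsilon_k\to0$ slowly enough. For large $k$, the robot $x$ has the same view in $Y_k$ as in $P_k$. Choose possible moves for the other robots and pass to a convergent subsequence. This extends $u$ to a feasible assignment of limit moves on $Y$.

Lemma V.1 also holds for limit moves with range $R+1$: perturb the first half of its packing in this way, and then apply the half-turn. These two facts are all that Lemma V.3 uses about possible moves. Hence the proof of Theorem V.4 applies to runs in which the robots out of range of the target make limit moves.

Suppose that safety could be kept with positive probability from safe configurations arbitrarily close to the constructed one. Cut each such run at time $T_0$ or at encapsulation. A subsequence converges to a safe run of the kind just described. It either lasts $T_0$ steps or ends with $n_g$ robots within $r_g^{\rm encap}$ of the target, and both outcomes are excluded.

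So the violation is certain from all nearby safe configurations. Dilating the constructed configuration slightly about the target gives an interior point of this set, with no contacts and with clearance greater than $\delta$. ∎

We now turn to sampled safety, where (2) is unavailable and a robot could in principle jump out of a slightly curved chain. Take $R_r=1.4$ and $R_g\ge\rho+\delta$, and put

$$D=10(R_g+3),\qquad\gamma=\frac1{4D}.$$

A contact $e$ of a robot is *firm* if $u\cdot e\le K|u|^2$ for all its possible moves, provided $d$ is small enough. The constant $K$ and the required bound on $d$ will depend only on $R_g$.

A set of unit vectors has *margin* $\mu>0$ if $\max_e u\cdot e\ge\mu|u|$ for all $u$. A robot whose firm contacts have margin $\mu>Kd$ cannot move.

**Lemma V.6.** *In a safe configuration, let $x$ touch $y=x+e$. Suppose $y$ has linearly independent firm contacts $f_1,f_2$, and $e=\alpha_1f_1+\alpha_2f_2$ with $\alpha_1,\alpha_2>0$. Then $e$ is firm at $x$, with constants that depend only on the angles and on the constants for $f_1,f_2$.*

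*Proof.* The vectors $f_1,f_2,-e$ have some margin $\mu>0$. Take $d<\min(\mu/K,\mu/2)$, and let $u,v$ be possible moves of $x,y$. If $v\ne0$, then $v\cdot f_j<\mu|v|$ for both $j$. So (3) gives

$$\mu|v|\le-v\cdot e\le2|u|+d|v|.$$

Thus $|v|\le4|u|/\mu$ in all cases. Using (3) again,

$$u\cdot e\le\big((\alpha_1+\alpha_2)K+1\big)|v|^2+|u|^2\le K'|u|^2.\qquad∎$$

Our auxiliary robots must stay away from the target. For a safe position $g\in\Gamma$, let $o$ be the point at distance $D$ from $z$ on the ray through $g$. The open disk of radius $D$ about $o$ contains the open disk of radius $\rho$ about $g$. For small $\eta$, it contains no robot of the arm of $z$.

A contact $e$ of $x$ is *outward* if $x$ does not sense the target, or if $|x+e-o|\ge|x-o|\ge D$. It is *isolated* if every robot $x'\ne x+e$ seen by $x$ satisfies $(x'-x)\cdot e\le\gamma$.

**Lemma V.7.** *In a safe configuration, every isolated outward contact is firm.*

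*Proof.* Keep only $x$ and the robots it sees, and remove the target unless $x$ senses it. Put $y=x+e$, and choose a unit normal $e^\perp$ with $e^\perp\cdot(y-o)\ge0$. Add robots at $y+f_1$ and $y+f_2$, where

$$f_1=h(\gamma)e-\gamma e^\perp,\qquad f_2=\gamma e+h(\gamma)e^\perp.$$

Along $e$, the new robots are at least $1$ beyond every kept robot other than $y$. They are at least $\sqrt2$ from $x$. So we have a packing in which $x$ keeps its view. Since $2-2\gamma>1.4^2$, the robot $y$ sees only $x$ and the two new robots, at mutual angles of at least $90^\circ$.

If the target is kept, then $e\cdot(y-o)\ge\frac12$ and $\gamma|y-o|\le\frac13$. Hence $f_j\cdot(y-o)\ge0$, and

$$|y+f_j-o|^2\ge|y-o|^2+1.\tag{7}$$

The new configuration is therefore safe, and $f_1,f_2$ are isolated outward contacts of $y$. Since $e=h(\gamma)f_1+\gamma f_2$, Lemma V.6 reduces the claim to these two contacts.

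If $y$ does not sense the target, take $y$, the robots it sees, and their images under the half-turn about $y+f_j/2$. In this packing, $y$ and $y+f_j$ have opposite views. Each possible move $v$ of $y$ thus satisfies $|f_j-2v|\ge1$, that is, $v\cdot f_j\le|v|^2$.

Otherwise, repeat the construction at $y$. A robot that senses the target is within $D+R_g$ of $o$. By (7), the recursion has depth at most $(D+R_g)^2$, so the constants depend only on $R_g$. ∎

**Lemma V.8.** *There is $d_0>0$, independent of $n$, for which the following holds when $d\le d_0$. Consider a safe configuration with $g\in\Gamma$. Suppose that the star robots of levels at most $k$, where $2m-2\le k<L$, are in their initial positions and see exactly their initial neighbors, also unmoved. Then the only possible move of each of them is $0$.*

*Proof.* For small $\eta$, a robot sees exactly the robots at flat distance $1$. In the flat star, the angle between two such neighbors is $60^\circ$ or at least $90^\circ$.

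**Outward contacts are firm.** A contact with no neighbor at flat angle $60^\circ$ is isolated for small $\eta$, so Lemma V.7 applies.

For any other outward contact $e$ of $x$, put $y=x+e$ and measure angles from $e$. Keep only $x$ and its view. Apart from $x$, the robot $y$ then sees at most two robots, at distance about $1$ and at angles about $\pm120^\circ$. Add

$$y_1=y+\langle30^\circ\rangle,\qquad y_2=y+\langle-60^\circ+\gamma/2\rangle,$$

where $\gamma/2$ is in radians. For small $\eta$, this is a packing, $x$ keeps its view, and the contact from $y$ to $y_1$ is isolated.

Next, keep only $y$ and its view, and add $y_2+\langle-85^\circ\rangle$ and $y_2+\langle10^\circ\rangle$. These points are more than $1.6$ from $y$, and more than $1.3$ from every kept robot except $y_2$. The other robots seen by $y_2$ are at angles about $120^\circ$ and, possibly, $180^\circ$. So both new contacts of $y_2$ are isolated.

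Suppose that $x$ senses the target. Then $e$ is a spine contact. Being outward, it points downward, about $30^\circ$ from the vertical. Orient the angles so that straight down is at about $-30^\circ$. The four added contacts are then within $61^\circ$ of straight down, while $y-o$ and $y_2-o$ are within $10^\circ$ of it. Hence all four are outward, and the auxiliary configurations are safe.

Lemma V.7 and two applications of Lemma V.6 now show that $e$ is firm.

**Case I: the robot does not sense the target.** All its contacts are firm. Unless it is a copy of some $a_i$ with $i\ge1$, they have margin at least $1/5$, and it cannot move when $Kd<1/5$.

For $x=a_i$, the margin tends to $0$ as $i$ grows, so we need a further constraint. Let $O$ and $\sigma$ be the center and radius of the circle through $a_{i-1},a_i,a_{i+1}$. Let $Q$ be the rotation about $O$ that takes $a_i$ to $a_{i+1}$. The six points

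$$a_{i-1},\quad a_i,\quad a_{i+1},\quad Qa_{i+1},\quad b_i,\quad Qb_i$$

form a packing. Indeed, $b_i$ lies outside the circle, so $|Qb_i-b_i|=|b_i-O|/\sigma\ge1$. The other distances equal $1$ or exceed $1.4$.

In this packing, $a_i$ has its original view and $a_{i+1}$ has the rotated view. If $u$ is a possible move of $x$, the two robots can move to $x+u$ and $Q(x+u)$. These points are at distance $|x+u-O|/\sigma$, which must be at least $1$. With $\nu=(O-x)/\sigma$, this gives

$$u\cdot\nu\le\frac{|u|^2}{2\sigma}\le|u|^2.$$

The vector $\nu$ and the three contacts point nearly up, left, right and down. They have margin at least $1/5$, so again $u=0$.

**Case II: the robot senses the target.** Such robots lie in the arm of $z$, at levels at most $2m-3$. Since the chains are strictly convex, their contacts have a common margin $\mu_0>0$ that does not depend on $n$.

Use induction on the distance from $o$. A contact that is not outward leads to a robot closer to $o$. That robot cannot move, by Case I or by induction, so the contact is firm by (3). Thus all contacts are firm, and the robot cannot move when $Kd<\mu_0$. ∎

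**Theorem V.9.** *Consider sampled safety under Assumptions 1–3, with $R_r\le1.4$ and $R_g\ge\rho+\delta$. There are $d_0>0$ and $n_1$, depending only on $R_g$, $\rho$ and $r_g^{\rm encap}$, with the following property. For $d\le d_0$ and all large $n$, there is a safe configuration of clearance $\delta$ in which, under every controller, $z$ is idle for at least $(n-n_1)/15$ steps. Consequently, every tolerated speed ratio satisfies*

$$\lambda\le\frac{15\,\delta}{d\,(n-n_1)}.$$

*Proof.* Use the star with $L=\lfloor n/15\rfloor-1$, and take $d_0\le1/20$. We show by induction that the levels up to $L-T$ have not moved by time $T$, for $T\le L-2m$.

For $j\ge1$, a robot of level $L-T+j$ has moved in at most $j$ steps. Along the axis of its arm, it is at least $0.99j+0.49-jd>1.4$ beyond every robot of level at most $L-T-1$. Those robots therefore see exactly their initial neighbors, and Lemma V.8 keeps them still for the next step.

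The robots that have moved remain more than $R_g$ from $\Gamma$. So $z$ is idle for $L-2m$ steps. Take $n_1=30m+30$ and apply (6). ∎

## VI. Discussion of Results

**Comparison with the bound in [1]:** For $\delta=d$, Theorems V.4 and V.9 give, respectively,

$$\lambda\le\frac{70R^2}{n}\qquad\text{and}\qquad\lambda\le\frac{15}{n-n_1}.$$

The first has the order of (1), and the second is within a factor $15+o(1)$ of it. Eq. (7) of [1] implies $R_r<1+2r_r$. The range condition of Theorem V.9 therefore holds whenever the safety distance is at least five body radii. A larger fixed clearance changes only the constants, even if the target starts out of sensing range.

**Tightness of the idle time:** Contacts alone cannot hold a swarm for more than linear time. Suppose the robots have exact views and $R_r>1$. Let every robot whose contacts lie in an open half-plane move strictly away from all of them, and let the others stay still. The step length is one third of the smallest of $d$, $R_r-1$ and the positive gaps the robot sees.

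This rule creates no new contacts. In each step, it frees all extreme points of the set of robots that have a contact, and there are at least two. All contacts therefore disappear within $n/2$ steps.

**Limitations:** Our speed bounds are necessary conditions. We neither use nor reprove the sufficiency of (1). The threshold $d_0$ in Theorem V.9 is very small, although it is independent of $n$. The size of the open set in Corollary V.5 may depend on $n$ and on the controller.

## VII. Conclusion

We showed that a speed ratio of order $1/n$ is necessary for a memoryless swarm to remain safe from a non-evading target, starting from arbitrary safe configurations with a fixed clearance. Under continuous safety, more sensors, exact relative positions, randomization and any fixed sensing range do not change this order. Under sampled safety, the same order is necessary for short-range sensing and small steps, when robots are kept apart from every safe configuration. It remains open whether local communication, or a longer sensing range under sampled safety, allows a better dependence on $n$.
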